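\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm,nohead]{geometry}
\usepackage{algorithm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathbb{M}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\grad}{grad}

\begin{document}
\title{Anchored Inexact Proximal Methods on Arbitrary Hadamard Manifolds:\\ Fixed Relative Error and Optimal Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Louzeiro, Serra and Vieira recently proved that a hybrid proximal point method with a fixed relative error tolerance converges on a Hadamard manifold, with stationarity complexity $\mathcal O(\epsilon^{-2})$, provided that its separating half-spaces are geodesically convex. We keep their error criterion, replace the projection by a geodesic move toward an anchor, and thereby remove the geometric hypothesis. On every Hadamard manifold, for every proper lower semicontinuous convex function with a minimizer and every tolerance $\sigma<1$, a restarted form of the method generates a sequence converging to a minimizer. Its complexity is $\mathcal O(\epsilon^{-1})$ for both stationarity and function values, with constants independent of the curvature. Under an error bound that allows nonunique solutions, the convergence is $R$-linear, and it is $Q$-superlinear when the proximal parameters tend to zero, still with $\sigma$ fixed. A lower bound on hyperbolic planes shows that $\epsilon^{-1}$ is the best curvature-independent order for deterministic methods built on these proximal steps.
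\end{abstract}

\section{Introduction}

Let $\M$ be a Hadamard manifold of finite dimension. This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{p\in\M} f(p),
\end{equation}
in which $f\colon\M\to(-\infty,+\infty]$ is proper, lower semicontinuous and geodesically convex. We suppose that the minimum $f^*$ is attained and write $S^*$ for the set of minimizers. Problems of this form include the computation of means and medians in hyperbolic space and in the manifold of symmetric positive definite (SPD) matrices; see \cite{Bacak2014}.

The proximal point method was brought to this setting by Ferreira and Oliveira \cite{FO2002}; see also \cite{Bacak2013}. Its step from $p$, with parameter $\mu>0$, finds the point $q$ with $\mu\log_qp\in\partial f(q)$. In practice an inner solver delivers only an approximation. A convenient test for stopping that solver, due in Hilbert spaces to Solodov and Svaiter \cite{SS1999}, is
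\begin{equation}\label{eq:criterion}
v\in\partial f(q),\qquad
\|\mu\log_qp-v\|\le\sigma\max\{\mu\,d(q,p),\|v\|\},
\end{equation}
with a tolerance $\sigma\in[0,1)$ that stays fixed. Simply taking $q$ as the next iterate can then produce an unbounded sequence, even in Euclidean space \cite{GIS2001}.

There are two established ways around this obstacle for general convex functions. The first, going back to Rockafellar \cite{Rockafellar1976}, lets the tolerances tend to zero under a summability condition. It works on all Hadamard manifolds \cite{TH2013,WLLY2015,LSV2026}, and Mart\'inez-Rubio, Roux and Pokutta \cite{MRP2024} obtain complexity $\mathcal O(\epsilon^{-1})$ in function values with tolerances of order $1/k$. The second keeps $\sigma$ fixed and projects $p$ onto a set that separates it from $S^*$ \cite{SS1999}. D\'iaz Mill\'an, Ferreira, Louzeiro and Ugon \cite{DFLU2026} use horospheres for this purpose. Their method needs Busemann subgradients, which a convex function need not have.

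The work closest to ours is that of Louzeiro, Serra and Vieira \cite{LSV2026}. Their hybrid method (IHPPM) uses \eqref{eq:criterion} and projects onto $\{x:\langle v,\log_qx\rangle\le0\}$. Assuming that these sets are convex and that $\sum_k\mu_k^{-2}=+\infty$, they prove convergence of the iterates. As in \cite{DFLU2026}, their stationarity complexity is $\mathcal O(\epsilon^{-2})$. Their function-value bound and their linear rate require a growth condition that forces $S^*$ to be a singleton. The convexity assumption is a serious restriction: in dimension at least three, all such sets are convex only when the curvature is constant \cite[Appendix~B]{LSV2026}. The SPD manifold is named there as a case for future work.

We use no separating sets. Our two methods compute one pair satisfying \eqref{eq:criterion} per iteration, and otherwise only distances and points on geodesics. Neither uses function values, a curvature bound, or the distance $R$ from the initial point to $S^*$. Write $\Lambda_N=\sum_{k=1}^N\mu_k^{-1}$.

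\begin{enumerate}[label=(\roman*)]
\item \textbf{Anchored Inexact Proximal Point Method (AIPPM):} Before each proximal step, the iterate is moved part of the way back to the initial point. Theorem~\ref{thm:anchored} shows that, on every Hadamard manifold,
\[
f(q_N)-f^*\le\frac{R^2}{(1-\sigma)\Lambda_N},\qquad
\min_{1\le k\le N}\|v_k\|\le\frac{2\sqrt3\,R}{(1-\sigma)\Lambda_N}.
\]
Among curvature-independent bounds for deterministic methods that access $f$ through \eqref{eq:criterion}, both are optimal up to absolute constants, including their dependence on $\sigma$ (Theorem~\ref{thm:lower}). The iterates are bounded, but they need not converge.

\item \textbf{Restarted Anchored Proximal Point Method (RAPPM):} The anchor is now updated, and an update is revoked when it later proves premature. Our main result, Theorem~\ref{thm:main}, is that the whole sequence converges to a minimizer for every $\M$, $f$ and $\sigma<1$, under the sole condition $\sum_k\mu_k^{-1}=+\infty$. The order $1/\Lambda_N$ is retained in both measures (Theorem~\ref{thm:complexity}). Under an error bound that permits many minimizers, the method converges $R$-linearly if $\{\mu_k\}$ is bounded and $Q$-superlinearly if $\mu_k\to0$ (Theorem~\ref{thm:rate}). The superlinear statements of \cite{LSV2026} also need the tolerances to vanish.
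\end{enumerate}

Several ingredients come from earlier work. Anchoring is due to Halpern \cite{Halpern1967}. For its rates with exact resolvents in $\mathrm{CAT}(0)$ spaces see \cite{CL2023}, and for its combination with relative errors and extragradient corrections in linear spaces see \cite{JY2026}. Tikhonov regularization, a close relative, is used against relative gradient errors in $\mathbb R^n$ in \cite{Vasin2025}. Restart rules that double a period or monitor distances between restart points appear in \cite{FQ2017,HL2020}. The lower bound follows the volume-counting strategy of \cite{HM2021,CB2022}. The two steps on which our upper bounds rest are a curvature-free estimate in which anchoring alone absorbs any relative error below one (Lemma~\ref{lem:step}), and the rule for revoking anchors, which takes the place of Fej\'er monotonicity.

Section~\ref{sec:prelim} collects the facts we need. Sections~\ref{sec:anchored} and~\ref{sec:restarted} treat AIPPM and RAPPM, respectively, and Section~\ref{sec:conclusion} lists what remains open. The lower bound is proved in Appendix~\ref{app:lower}.

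\section{Preliminaries}\label{sec:prelim}

General references for this section are \cite{Bacak2014,BH1999,Sakai1996}.

\subsection{Hadamard manifolds}

A Hadamard manifold is a complete, simply connected Riemannian manifold whose sectional curvature is nonpositive. Each map $\exp_p\colon T_p\M\to\M$ is then a diffeomorphism, with inverse $\log_p$, and $d(p,q)=\|\log_pq\|$. The geodesic from $p$ to $q$ is $\gamma_{pq}(t)=\exp_p(t\log_pq)$, $t\in[0,1]$. Closed bounded sets are compact. We use two standard comparison inequalities; see \cite[Lemma~1]{LSV2026} and \cite[Proposition~II.2.2]{BH1999}.

\begin{lemma}\label{lem:comparison}
For $q,x,y\in\M$ and $t\in[0,1]$,
\[
\|\log_qx-\log_qy\|\le d(x,y),\qquad
d\bigl(\gamma_{qx}(t),\gamma_{qy}(t)\bigr)\le t\,d(x,y).
\]
\end{lemma}

\subsection{Convex functions and subgradients}

Convexity of $f$ means convexity along every geodesic. For $q\in\dom f$, the set $\partial f(q)$ consists of the vectors $v\in T_q\M$ such that
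\[
f(x)\ge f(q)+\langle v,\log_qx\rangle\qquad\forall\,x\in\M.
\]
Outside $\dom f$ it is empty. A point is \emph{$\epsilon$-critical} if it has a subgradient of norm at most $\epsilon$. Since $S^*$ is closed, every point has a nearest point in $S^*$, and so
\begin{equation}\label{eq:gap}
f(q)-f^*\le\|v\|\,d(q,S^*)\qquad\forall\,v\in\partial f(q).
\end{equation}

\begin{proposition}\label{prop:prox}
For all $p\in\M$ and $\mu>0$ there is $x\in\M$ with $\mu\log_xp\in\partial f(x)$.
\end{proposition}

\begin{proof}
The function $f+\frac\mu2d^2(\cdot,p)$ has a minimizer $x$ \cite[Section~2.2]{Bacak2014}. For $z\in\dom f$ and $t\in(0,1]$, comparison with $\gamma_{xz}(t)$ gives
$0\le t(f(z)-f(x))+\frac\mu2\bigl(d^2(\gamma_{xz}(t),p)-d^2(x,p)\bigr)$.
Divide by $t$ and let $t\to0$ to get $f(z)-f(x)\ge\mu\langle\log_xp,\log_xz\rangle$.
\end{proof}

\begin{lemma}\label{lem:minimizing}
If $\{y_j\}$ is bounded and $f(y_j)\to f^*$, then $d(y_j,S^*)\to0$.
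\end{lemma}

\begin{proof}
Every subsequence has a cluster point, which lies in $S^*$ by lower semicontinuity.
\end{proof}

\subsection{Inexact proximal pairs}

Fix $\sigma\in[0,1)$. The following constants are used throughout:
\begin{equation}\label{eq:constants}
c:=1-\sigma,\qquad K:=\frac2c,\qquad H:=2K+1=\frac{5-\sigma}{1-\sigma}.
\end{equation}

\begin{definition}
A \emph{$\sigma$-proximal pair} for $(p,\mu)\in\M\times(0,+\infty)$ is a pair $(q,v)$ satisfying \eqref{eq:criterion}.
\end{definition}

Such pairs exist by Proposition~\ref{prop:prox}. Our convergence results hold however they are chosen. The only consequence of the error criterion that we need is the following form of the angle estimates of \cite{SS1999} and \cite[Section~4.1]{LSV2026}.

\begin{lemma}\label{lem:angle}
Let $(q,v)$ be a $\sigma$-proximal pair for $(p,\mu)$ and put $m:=\max\{\mu\,d(q,p),\|v\|\}$. Then $\langle v,\log_qp\rangle\ge c\,m^2/\mu$.
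\end{lemma}

\begin{proof}
Label the vectors $v$ and $\mu\log_qp$ as $u,u'$ in such a way that $\|u\|=m$. Then $\langle u,u'\rangle=m^2+\langle u,u'-u\rangle\ge m^2-\sigma m^2$.
\end{proof}

\section{Anchored Inexact Proximal Point Method}\label{sec:anchored}

In the first method, the center of each proximal subproblem lies on the geodesic between a fixed anchor and the last approximate proximal point.

\begin{algorithm}[H]
\begin{footnotesize}
\begin{description}
\item[Step 0.] Take an anchor $b\in\M$ and positive numbers $\mu_1,\mu_2,\dots$. Put $q_0:=b$, $\Lambda_0:=0$ and $k\gets1$.
\item[Step 1.] Put $\lambda_k:=1/\mu_k$, $\Lambda_k:=\Lambda_{k-1}+\lambda_k$ and
\begin{equation}\label{eq:anchor}
p_k:=\exp_b\Bigl(\frac{\Lambda_{k-1}^2}{\Lambda_k^2}\log_bq_{k-1}\Bigr).
\end{equation}
\item[Step 2.] Compute a $\sigma$-proximal pair $(q_k,v_k)$ for $(p_k,\mu_k)$.
\item[Step 3.] Increase $k$ by one and go back to \textbf{Step~1}.
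\end{description}
\caption{Anchored Inexact Proximal Point Method (AIPPM)}
\label{alg:anchored}
\end{footnotesize}
\end{algorithm}

If $v_k=0$, then $q_k\in S^*$ and one may stop. The analysis does not need a stopping test, so we let both algorithms run forever. Note that $p_1=b$ and that $q_k\in\dom f$ for $k\ge1$. We write $m_k:=\max\{\mu_kd(q_k,p_k),\|v_k\|\}$.

\subsection{Basic Estimates for Algorithm~\ref{alg:anchored}}

The function $x\mapsto\langle v_k,\log_{q_k}x\rangle$ need not have convex sublevel sets, but it is always $\|v_k\|$-Lipschitz. This suffices to compare $p_k$ with the point that \eqref{eq:anchor} would give if the anchor were some other point $z$.

\begin{lemma}\label{lem:step}
For all $z\in\dom f$ and $k\ge1$,
\begin{equation}\label{eq:step}
\Lambda_k^2\bigl(f(q_k)-f(z)\bigr)\le\Lambda_{k-1}^2\bigl(f(q_{k-1})-f(z)\bigr)+2\lambda_k\Lambda_km_k\,d(b,z)-c\lambda_k\Lambda_k^2m_k^2,
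\end{equation}
where the first term on the right is read as zero when $k=1$.
\end{lemma}

\begin{proof}
Put $\alpha_k:=1-\Lambda_{k-1}^2/\Lambda_k^2$, so that $p_k=\gamma_{q_{k-1}b}(\alpha_k)$, and let $p':=\gamma_{q_{k-1}z}(\alpha_k)$. The two inequalities of Lemma~\ref{lem:comparison} give
\[
\|\log_{q_k}p'-\log_{q_k}p_k\|\le d(p',p_k)\le\alpha_kd(b,z).
\]
By convexity, the subgradient inequality and Lemma~\ref{lem:angle},
\begin{align*}
(1-\alpha_k)f(q_{k-1})+\alpha_kf(z)\ge f(p')
&\ge f(q_k)+\langle v_k,\log_{q_k}p'\rangle\\
&\ge f(q_k)+\langle v_k,\log_{q_k}p_k\rangle-\alpha_k\|v_k\|\,d(b,z)\\
&\ge f(q_k)+c\lambda_km_k^2-\alpha_km_k\,d(b,z).
\end{align*}
For $k=1$ we have $\alpha_1=1$ and $p'=z$, and the term with $f(q_0)$ is absent. Subtract $f(z)$, multiply by $\Lambda_k^2$, and use $\Lambda_k^2\alpha_k=\lambda_k(\Lambda_k+\Lambda_{k-1})\le2\lambda_k\Lambda_k$.
\end{proof}

Function values, subgradients and distances are all controlled by the weighted mean
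\[
E_N:=\Bigl(\frac1{\Lambda_N}\sum_{k=1}^N\lambda_k\Lambda_k^2m_k^2\Bigr)^{1/2}.
\]

\begin{lemma}\label{lem:energy}
For all $N\ge1$ and $z\in\dom f$:
\begin{enumerate}[label=(\roman*)]
\item $\Lambda_N\bigl(f(q_N)-f(z)\bigr)\le2E_N\,d(b,z)-cE_N^2$;
\item $\min_{1\le k\le N}\|v_k\|\le\sqrt3\,E_N/\Lambda_N$;
\item $d(q_N,b)\le E_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sum_{k=1}^N\lambda_k\Lambda_km_k\le\Lambda_NE_N.
\end{equation}

\noindent(i) Add \eqref{eq:step} for $k=1,\dots,N$, apply \eqref{eq:cs}, and divide by $\Lambda_N$.

\medskip\noindent(ii) We have $\sum_{k=1}^N\lambda_k\Lambda_k^2\ge\int_0^{\Lambda_N}s^2\,ds=\Lambda_N^3/3$. Hence $\Lambda_NE_N^2\ge\frac13\Lambda_N^3\min_{k\le N}m_k^2$, and $\|v_k\|\le m_k$.

\medskip\noindent(iii) By \eqref{eq:anchor}, $\Lambda_k^2d(p_k,b)=\Lambda_{k-1}^2d(q_{k-1},b)$. Since $d(q_k,p_k)\le\lambda_km_k$, for $k\le N$ we get
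\[
\Lambda_k^2d(q_k,b)\le\Lambda_{k-1}^2d(q_{k-1},b)+\Lambda_N\lambda_k\Lambda_km_k.
\]
Summation and \eqref{eq:cs} yield $\Lambda_N^2d(q_N,b)\le\Lambda_N^2E_N$.
\end{proof}

\subsection{Iteration Complexity Bounds for Algorithm~\ref{alg:anchored}}

\begin{theorem}\label{thm:anchored}
For every $N\ge1$, the iterates of Algorithm~\ref{alg:anchored} satisfy:
\begin{enumerate}[label=(\roman*)]
\item $f(q_N)-f(z)\le\dfrac{d^2(b,z)}{c\Lambda_N}$ for all $z\in\dom f$;
\item $\displaystyle\min_{1\le k\le N}\|v_k\|\le\frac{\sqrt3\,K}{\Lambda_N}\min\{d(b,S^*),\,d(b,q_N)\}$;
\item $\max\{d(p_N,b),\,d(q_N,b)\}\le K\,d(b,S^*)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Maximizing the right-hand side of Lemma~\ref{lem:energy}(i) over $E_N$ gives (i). If $f(z)\le f(q_N)$, the same inequality gives $E_N\le K\,d(b,z)$. This applies both to the minimizer nearest to $b$ and to $z=q_N$, so
\[
E_N\le K\min\{d(b,S^*),\,d(b,q_N)\}.
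\]
Now (ii) and (iii) follow from the corresponding items of Lemma~\ref{lem:energy} and from $d(p_N,b)\le d(q_{N-1},b)$.
\end{proof}

\begin{corollary}\label{cor:anchored}
Let $\mu_k\le\bar\mu$ for all $k$, let $R=d(b,S^*)$, and let $\epsilon>0$ and $N\ge1$. Then $f(q_N)-f^*\le\epsilon$ if $N\ge\bar\mu R^2/((1-\sigma)\epsilon)$. One of $q_1,\dots,q_N$ is $\epsilon$-critical if $N\ge2\sqrt3\,\bar\mu R/((1-\sigma)\epsilon)$.
\end{corollary}

\begin{remark}\label{rem:nonconvergence}
For $\sigma>0$, the sequence $\{q_k\}$ may fail to converge. In $\mathbb R^2$ take $f(x,y)=\max\{x,0\}$, $b=(1,0)$ and $\mu_k=1$, so that $\alpha_k=1-(k-1)^2/k^2$. Given signs $s_k\in\{-1,1\}$, put $y_0=0$ and
\[
y_k=(1-\alpha_k)y_{k-1}+\alpha_k\sigma s_k,\qquad q_k=(0,y_k),\qquad v_k=(\alpha_k,0)\qquad(k\ge1).
\]
Then $p_k=(\alpha_k,(1-\alpha_k)y_{k-1})$, $v_k\in\partial f(q_k)$ and $\|p_k-q_k-v_k\|=\sigma\|v_k\|$, so this is a run of Algorithm~\ref{alg:anchored}. Since $\prod_{k=j+1}^N(1-\alpha_k)=j^2/N^2$, alternating long enough blocks of equal signs makes both $(0,\sigma)$ and $(0,-\sigma)$ cluster points.
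\end{remark}

\section{Restarted Anchored Proximal Point Method}\label{sec:restarted}

By Theorem~\ref{thm:anchored}(iii), the oscillation in Remark~\ref{rem:nonconvergence} is small when the anchor is close to $S^*$, which suggests restarting from the current iterate. However, a small function value does not certify a small distance to $S^*$, and the theorem allows this distance to grow by a constant factor at each restart. We therefore keep a list of \emph{checkpoints}, and discard a checkpoint if the method travels too far from it.

A \emph{cycle} with anchor $z$ and threshold $T>0$ is a run of Algorithm~\ref{alg:anchored} with $b=z$, stopped after the first iteration at which the sum of its own step sizes $\lambda_k$ is at least $T$. That sum is the \emph{length} of the cycle, and its last point $q_k$ is the \emph{endpoint}. Successive cycles use successive terms of one sequence $\{\mu_k\}$.

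\begin{algorithm}[H]
\begin{footnotesize}
\begin{description}
\item[Step 0.] Take $x_0\in\M$, $T>0$ and positive numbers $\mu_1,\mu_2,\dots$. Put $b_0:=x_0$ and $h\gets0$.
\item[Step 1.] Open a new \emph{stage} with $z_0:=b_h$ and $t\gets1$.
\item[Step 2.] Run a cycle with anchor $z_{t-1}$ and threshold $T$. Let $z_t$ be its endpoint and $\delta_t:=d(z_t,z_{t-1})$. If
\begin{equation}\label{eq:halving}
t=1\quad\text{or}\quad\delta_t\le\tfrac12\delta_{t-1},
\end{equation}
increase $t$ by one and repeat \textbf{Step~2}. Otherwise end the stage with \emph{output} $y:=z_{t-1}$.
\item[Step 3.] If
\begin{equation}\label{eq:checkpoint}
h=0\quad\text{or}\quad d(y,b_h)\le\tfrac12d(b_h,b_{h-1}),
\end{equation}
append $b_{h+1}:=y$ and put $h\gets h+1$. Otherwise discard $b_h$ and put $h\gets h-1$.
\item[Step 4.] Replace $T$ by twice the largest length of a cycle in this stage, and go back to \textbf{Step~1}.
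\end{description}
\caption{Restarted Anchored Proximal Point Method (RAPPM)}
\label{alg:restarted}
\end{footnotesize}
\end{algorithm}

For the rest of this section, the triples $(p_k,q_k,v_k)$ are numbered consecutively across all cycles and stages, and $\Lambda_N:=\sum_{k=1}^N\mu_k^{-1}$. Thus $N$ counts every proximal subproblem, including those whose results are later discarded. A cycle is \emph{regular} if it is completed and satisfies \eqref{eq:halving}. We put
\[
R:=d(x_0,S^*),\qquad D:=2H^2R.
\]

\subsection{Asymptotic Convergence Analysis for Algorithm~\ref{alg:restarted}}

We first show that the restarts cannot drift away from $S^*$.

\begin{lemma}\label{lem:stage}
Consider a stage that starts at $b=b_h$, and let $\rho:=d(b,S^*)$.
\begin{enumerate}[label=(\roman*)]
\item The anchors of its cycles, and its output if it ends, are within distance $2K\rho$ of $b$. Its iterates $p_k,q_k$ are within distance $H^2\rho$ of $b$.
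\item The current checkpoints satisfy $d(b_{i+1},b_i)\le2^{1-i}KR$ for $0\le i<h$.
\item Each anchor $z$ of the stage satisfies $d(z,S^*)\le D$, and each iterate satisfies $d(q_k,S^*)\le HD$. If the $t$-th cycle is regular, then $\delta_t\le2^{-t}D$.
\end{enumerate}
In particular, the set of all points generated by Algorithm~\ref{alg:restarted} is bounded.
\end{lemma}

\begin{proof}
(i) Theorem~\ref{thm:anchored}(iii) gives $\delta_1\le K\rho$. Hence, if the $t$-th cycle is regular,
\begin{equation}\label{eq:delta}
\delta_t\le2^{1-t}K\rho.
\end{equation}
Each anchor $z$ is reached from $b$ through regular cycles, so $d(z,b)\le2K\rho$ and $d(z,S^*)\le H\rho$. The output is the anchor of the last cycle. By Theorem~\ref{thm:anchored}(iii) again, the iterates are within distance $2K\rho+KH\rho\le H^2\rho$ of $b$.

\medskip\noindent(ii) The checkpoint $b_1$ is the output of a stage started at $x_0$, so $d(b_1,b_0)\le2KR$ by (i). For $i\ge1$, the test \eqref{eq:checkpoint} gave $d(b_{i+1},b_i)\le\frac12d(b_i,b_{i-1})$ when $b_{i+1}$ was appended, and $b_0,\dots,b_i$ have not changed since then.

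\medskip\noindent(iii) By (ii), $d(b,x_0)\le4KR$, so $\rho\le(4K+1)R\le2HR$ and $2K\rho\le H\rho\le D$. The three claims follow from $d(z,S^*)\le H\rho$, from $d(q_k,S^*)\le(K+1)d(z,S^*)$ for the anchor $z$ of the cycle containing $q_k$, and from \eqref{eq:delta}. The same bounds on $d(b,x_0)$ and $\rho$, together with (i), give boundedness.
\end{proof}

The next theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\M$ be any finite-dimensional Hadamard manifold, let $f$ be proper, lower semicontinuous and convex with $S^*\neq\emptyset$, and let $\sigma\in[0,1)$. If $\sum_{k=1}^{\infty}\mu_k^{-1}=+\infty$, then the sequences $\{p_k\}$ and $\{q_k\}$ generated by Algorithm~\ref{alg:restarted} converge to the same point $p^*\in S^*$.
\end{theorem}

\begin{proof}
The hypothesis on $\{\mu_k\}$ ensures that every cycle is completed.

\medskip\noindent\textit{Case 1: some stage never ends.} Let $T$ be its threshold. All its cycles are regular, so $\delta_t\le2^{-t}D$ for every $t$. Hence $\{z_t\}$ converges to a point $p^*$, with $d(z_{t-1},p^*)\le2^{1-t}D$. Theorem~\ref{thm:anchored}(i) gives $f(z_t)\le f(z)+d^2(z_{t-1},z)/(cT)$, and lower semicontinuity yields
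\[
f(p^*)\le f(z)+\frac{d^2(p^*,z)}{cT}\qquad\forall\,z\in\dom f.
\]
In particular $p^*\in\dom f$. Take $\bar p\in S^*$ and $z=\gamma_{p^*\bar p}(s)$ with $s\in(0,1]$. By convexity, $f(p^*)-f^*\le s\,d^2(p^*,\bar p)/(cT)$. Letting $s\to0$ shows that $p^*\in S^*$. By Theorem~\ref{thm:anchored}(iii), the iterates of the $t$-th cycle satisfy
\begin{equation}\label{eq:laststage}
\max\{d(p_k,p^*),\,d(q_k,p^*)\}\le(K+1)\,d(z_{t-1},p^*)\le2^{1-t}HD,
\end{equation}
so they converge to $p^*$.

\medskip\noindent\textit{Case 2: every stage ends.} Let $T_j$ and $y_j$ be the threshold and the output of the $j$-th stage. Step~4 gives $T_{j+1}\ge2T_j$. The point $y_j$ is the endpoint of a cycle of length at least $T_j$, so Theorem~\ref{thm:anchored}(i) and Lemma~\ref{lem:stage}(iii) give $f(y_j)-f^*\le D^2/(cT_j)\to0$. Since $\{y_j\}$ is bounded, Lemma~\ref{lem:minimizing} shows that
\begin{equation}\label{eq:outputs}
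d(y_j,S^*)\to0.
\end{equation}
A stage started in $S^*$ would have $\delta_t=0$ for all $t$ and would never end. Every checkpoint is the start of some stage, so no checkpoint lies in $S^*$.

We claim that, for every $i\ge0$, from some stage on the list contains a checkpoint with index $i$ that is never discarded. Call it $\bar b_i$. For $i=0$ this holds with $\bar b_0=x_0$. Suppose it holds for $i$, and put $r:=d(\bar b_i,S^*)>0$. By \eqref{eq:outputs}, choose $j_0$ such that $\bar b_i$ is in place when stage $j_0$ starts and
\[
d(y_j,S^*)\le\frac r{4K+1}\qquad\forall\,j\ge j_0.
\]
If no stage $j\ge j_0$ starts with $h=i$, then all of them start with $h\ge i+1$, and $b_{i+1}$ is never discarded. Otherwise, let stage $j\ge j_0$ start with $h=i$. Since $\bar b_i$ is not discarded, Step~3 appends $b_{i+1}=y_j$. With $\rho:=d(y_j,S^*)$ we have
\[
d(b_{i+1},\bar b_i)\ge r-\rho\ge4K\rho.
\]
By Lemma~\ref{lem:stage}(i), the output $y$ of any later stage started at this $b_{i+1}$ satisfies
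\[
d(y,b_{i+1})\le2K\rho\le\tfrac12d(b_{i+1},\bar b_i).
\]
Every such stage therefore passes the test \eqref{eq:checkpoint}, and $b_{i+1}$ is never discarded. This proves the claim.

Once $\bar b_i$ is in place, Lemma~\ref{lem:stage}(ii) shows that every stage starts within distance $2^{2-i}KR$ of it. So the starting points of the stages form a Cauchy sequence, with a limit $p^*$. The points $\bar b_1,\bar b_2,\dots$ form a subsequence both of the starting points and of $\{y_j\}$, and \eqref{eq:outputs} gives $p^*\in S^*$. Finally, by Lemma~\ref{lem:stage}(i), the iterates of a stage started at $b$ are within distance $(H^2+1)\,d(b,p^*)$ of $p^*$. Hence $p_k\to p^*$ and $q_k\to p^*$.
\end{proof}

\begin{remark}
The condition $\sum_k\mu_k^{-2}=+\infty$ of \cite{LSV2026} implies ours, and $\mu_k=k$ shows that the converse fails. Ours is the classical condition for exact steps \cite{Bacak2013}, and it cannot be weakened. Indeed, take $f(x)=|x|$ on $\mathbb R$, exact pairs, and $x_0>\sum_k\mu_k^{-1}$. Each $p_k$ is a convex combination of $x_0,q_1,\dots,q_{k-1}$, and $q_k\ge p_k-\mu_k^{-1}$. Thus $q_k\ge x_0-\Lambda_k$ stays away from the minimizer.
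\end{remark}

\subsection{Iteration Complexity Bounds for Algorithm~\ref{alg:restarted}}

Restarts and discarded stages cost only a factor that depends on $\sigma$.

\begin{theorem}\label{thm:complexity}
Let $N\ge1$, and let $k_N$ minimize $\|v_k\|$ over the first $N$ iterations of Algorithm~\ref{alg:restarted}. With $H$ as in \eqref{eq:constants},
\[
\|v_{k_N}\|\le\frac{14H^3R}{\Lambda_N},\qquad
f(q_{k_N})-f^*\le\frac{28H^6R^2}{\Lambda_N}.
\]
\end{theorem}

\begin{proof}
We may assume $v_{k_N}\ne0$. Put $B:=\sqrt3\,KD/\|v_{k_N}\|$. The two bounds in Theorem~\ref{thm:anchored}(ii), combined with Lemma~\ref{lem:stage}(iii), show the following.
\begin{enumerate}[label=(\alph*)]
\item The iterations $k\le N$ of any one cycle contribute at most $B$ to $\Lambda_N$.
\item If the $t$-th cycle of a stage is regular and is completed by iteration $N$, its length is at most $2^{-t}B$.
\end{enumerate}
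Suppose that iteration $N$ belongs to stage $J$. The cycles of this stage that precede the one containing iteration $N$ are regular. So stage $J$ contributes at most $B+\sum_{t\ge1}2^{-t}B=2B$ to $\Lambda_N$.

For $j<J$, let $L_j$ be the largest length of a cycle in stage $j$. By (a), $L_j\le B$, and Step~4 gives $L_{j+1}\ge2L_j$ whenever $j+1<J$. Hence $L_{J-1-i}\le2^{-i}B$ for $0\le i\le J-2$. A completed stage has exactly one cycle that is not regular. By (b), stage $J-1-i$ thus contributes at most
\[
2^{-i}B+\sum_{t\ge1}\min\{2^{-i},2^{-t}\}B=(i+2)2^{-i}B.
\]
Since $\sum_{i\ge0}(i+2)2^{-i}=6$, we obtain $\Lambda_N\le8B$. As $KD\le H^3R$ and $8\sqrt3<14$, the first bound follows. The second follows from \eqref{eq:gap} and $d(q_{k_N},S^*)\le HD=2H^3R$.
\end{proof}

\begin{corollary}
Let $\mu_k\le\bar\mu$ for all $k$, and let $\epsilon>0$ and $N\ge1$. Then $q_{k_N}$ is $\epsilon$-critical if $N\ge14H^3\bar\mu R/\epsilon$, and $f(q_{k_N})-f^*\le\epsilon$ if $N\ge28H^6\bar\mu R^2/\epsilon$.
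\end{corollary}

\subsection{Convergence Rate for Algorithm~\ref{alg:restarted}}

We use the error bound introduced in Hilbert spaces by Luque \cite{Luque1984}. The growth condition of \cite{LSV2026} is the special case in which $S^*$ is a singleton. The algorithm does not need to know the constants.

\begin{assumption}\label{ass:error}
There are $a>0$ and $\tau\in(0,+\infty]$ such that $d(q,S^*)\le a\|v\|$ whenever $v\in\partial f(q)$ and $\|v\|\le\tau$.
\end{assumption}

As usual, such a bound implies growth of $f$, and growth makes long cycles contractive.

\begin{lemma}\label{lem:contraction}
Let Assumption~\ref{ass:error} hold and put $T^*:=H^3\max\{a,HR/\tau\}$. If a cycle of Algorithm~\ref{alg:restarted} has anchor $z$, endpoint $z'$ and length at least $T^*$, then $d(z',S^*)\le d(z,S^*)/H$.
\end{lemma}

\begin{proof}
Put $\rho:=d(z,S^*)$ and $r:=d(z',S^*)$. We may assume $r>0$; then $\rho>0$ by Theorem~\ref{thm:anchored}(iii). For $s>0$ let $\psi(s):=\min\{s^2/(4a),\tau s/2\}$, a strictly increasing function.

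Let $\mu:=\min\{1/a,2\tau/r\}$, and by Proposition~\ref{prop:prox} take $x$ with $u:=\mu\log_xz'\in\partial f(x)$. If $d(x,z')<r/2$, then $\|u\|<\mu r/2\le\tau$, so $d(x,S^*)\le a\|u\|<r/2$. This contradicts $d(z',S^*)=r$. Hence $d(x,z')\ge r/2$, and the subgradient inequality gives
\[
f(z')-f^*\ge f(z')-f(x)\ge\mu\,d^2(x,z')\ge\frac{\mu r^2}4=\psi(r).
\]
On the other hand, Theorem~\ref{thm:anchored}(i), together with $1/c\le H/4$ and $\rho\le2H^2R$, gives
\[
f(z')-f^*\le\frac{H\rho^2}{4T^*}\le\min\Bigl\{\frac{\rho^2}{4aH^2},\frac{\tau\rho}{2H}\Bigr\}=\psi(\rho/H).
\]
Therefore $r\le\rho/H$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass:error} hold, let $\sum_k\mu_k^{-1}=+\infty$, and let $p^*$ be the limit in Theorem~\ref{thm:main}. Then Algorithm~\ref{alg:restarted} has only finitely many stages. Moreover:
\begin{enumerate}[label=(\roman*)]
\item if $\{\mu_k\}$ is bounded, then $\{p_k\}$ and $\{q_k\}$ converge $R$-linearly to $p^*$;
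\item if $\mu_k\to0$, then for all large $k$ we have $p_k=q_{k-1}$ and
\[
d(q_k,p^*)\le H^2a\mu_k\,d(q_{k-1},p^*),
\]
so the convergence is $Q$-superlinear;
\item if $\mu_k\equiv\mu$ and the initial threshold is $1/\mu$, then for every $\epsilon>0$ some $k\le N$ satisfies $\|v_k\|\le\epsilon$, provided that
\[
N\ge\max\{1,4\mu T^*\}\,\bigl\lceil\log_2(2+2H^3\mu R/\epsilon)\bigr\rceil.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a stage with threshold at least $T^*$, and put $\rho_t:=d(z_t,S^*)$. By Lemma~\ref{lem:contraction} and Theorem~\ref{thm:anchored}(iii),
\[
\delta_t\ge\rho_{t-1}-\rho_t\ge(H-1)\rho_t=2K\rho_t\ge2\delta_{t+1}\qquad(t\ge1).
\]
Such a stage never ends. The threshold at least doubles from one stage to the next, so there is a last stage. Let $T$ be its threshold.

\medskip\noindent(i) If $\mu_k\le\bar\mu$, each cycle of the last stage has at most $\lceil\bar\mu T\rceil$ iterations. The claim follows from \eqref{eq:laststage}.

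\medskip\noindent(ii) For large $k$ we have $\mu_k^{-1}\ge T$, so eventually each cycle is a single iteration, with anchor $p_k=q_{k-1}$. Theorem~\ref{thm:anchored}(ii) then gives $\|v_k\|\le\sqrt3\,K\mu_k\,d(q_{k-1},p^*)$, which is eventually at most $\tau$. The displacements decrease by a factor of at least two in the last stage. Hence
\[
d(q_k,p^*)\le2\,d(q_{k+1},q_k)\le2K\,d(q_k,S^*)\le2Ka\|v_k\|\le2\sqrt3\,K^2a\mu_k\,d(q_{k-1},p^*),
\]
and $2\sqrt3\,K^2\le H^2$.

\medskip\noindent(iii) Every cycle of stage $j$ has exactly $2^{j-1}$ iterations. Let $J$ be the number of stages. If $J\ge2$, stage $J-1$ ends, so $2^{J-2}/\mu<T^*$. In all cases $2^J-1\le\max\{1,4\mu T^*\}$. Put $\ell:=\lceil\log_2(2+2H^3\mu R/\epsilon)\rceil$. If the $\ell$-th cycle of a stage is regular, then by Theorem~\ref{thm:anchored}(ii) and Lemma~\ref{lem:stage}(iii) it contains an iteration with
\[
\|v_k\|\le\sqrt3\,K\mu\,2^{-\ell}D\le\sqrt3\,H^3\mu R\,2^{-\ell}\le\epsilon.
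\]
The last stage has such a cycle, and a stage without one has at most $\ell$ cycles. So the first such cycle is completed within $\ell\sum_{j=1}^J2^{j-1}=\ell(2^J-1)$ iterations.
\end{proof}

\begin{remark}
Fix $\sigma$ and let $\tau=+\infty$. Item (iii) then needs $\mathcal O(1+a\mu)$ iterations for each halving of $\epsilon$. The factor $[1-(1-\sigma)^2/(1+a\mu)^2]^{1/2}$ proved for IHPPM in \cite[Section~4.3]{LSV2026} corresponds to $\mathcal O((1+a\mu)^2)$ iterations per halving. That estimate is $Q$-linear, whereas (i) is only $R$-linear.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Inexact proximal steps with any fixed relative error below one suffice to solve \eqref{eq:problem} on every Hadamard manifold, the SPD manifold included. One method, RAPPM, gives convergence of the whole sequence, curvature-independent complexity $\mathcal O(\epsilon^{-1})$, and linear or superlinear convergence under an error bound.

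These results come from changing the correction step. They do not decide whether IHPPM itself converges when its separating sets are not convex. We also do not know whether the large constants of Theorem~\ref{thm:complexity} can be reduced to the optimal order $(1-\sigma)^{-1}$ of Theorem~\ref{thm:anchored} while keeping convergence of the iterates. Finally, Lemma~\ref{lem:step} relies on the objective function, so general monotone vector fields would need a different argument.

\appendix

\section{A Matching Lower Bound on Hyperbolic Planes}\label{app:lower}

By a \emph{method with budget $(N,\Lambda)$} we mean a deterministic rule of the following kind. It knows $\M$, $x_0$, $\sigma$ and $R$. For $k=1,\dots,N$ it uses the earlier answers to select any $p_k\in\M$ and $\mu_k>0$, subject to $\sum_{k=1}^N\mu_k^{-1}\le\Lambda$, and it receives a $\sigma$-proximal pair for $(p_k,\mu_k)$. It then returns any point $\widehat x\in\M$. It receives no other information on $f$, and in particular no function values. Our two algorithms and those of \cite{LSV2026} access $f$ in this way.

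\begin{theorem}\label{thm:lower}
Let $\sigma\in[0,1)$, $N\ge1$ and $R,\Lambda>0$. There is a hyperbolic plane $\M$, with curvature depending only on $N$ and $R$, that has the following property. For every $x_0\in\M$ and every method with budget $(N,\Lambda)$, there are a convex function $f\colon\M\to\mathbb R$, with a unique minimizer at distance $R$ from $x_0$, and admissible answers such that
\[
f(\widehat x)-f^*\ge\frac{R^2}{12(1-\sigma)\Lambda},\qquad
\|v\|\ge\frac{R}{6(1-\sigma)\Lambda}\quad\forall\,v\in\partial f(\widehat x).
\]
\end{theorem}

As in \cite{HM2021,CB2022}, we keep many well-separated candidate minimizers consistent with the answers. To make their proximal points coincide exactly, we add a small conical term at each answer.

\begin{proof}
\textit{Normalization.} Multiplying all distances by $s$ and all $\mu_k$ by $s^{-2}$ preserves \eqref{eq:criterion}, with subgradient norms divided by $s$. It replaces $(R,\Lambda)$ by $(sR,s^2\Lambda)$ and so preserves both conclusions. We may therefore assume that the curvature is $-1$ and that
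\begin{equation}\label{eq:largeR}
R\ge4,\qquad e^{R/6}(\beta^3/112)^N\ge2,\qquad\text{where }\beta:=4^{-N}/8.
\end{equation}
Put $g:=R/(4c\Lambda)$ and $r_k:=4gc/(3\mu_k)$, so that $\sum_kr_k\le R/3$. Write $d_z:=d(\cdot,z)$.

\medskip\noindent\textit{Packing and covering.} Let $Z_0$ consist of $n=\lceil e^{R/2}\rceil$ equally spaced points on the circle of radius $R$ about $x_0$. For distinct $z,w\in Z_0$, hyperbolic trigonometry and $\sin(\pi/n)\ge2/n\ge e^{-R/2}$ give
\[
\sinh\bigl(d(z,w)/2\bigr)\ge\sinh(R)\sin(\pi/n)\ge e^{-R/2}\sinh R\ge\sinh(R/2).
\]
Thus $d(z,w)\ge R$. A disc of radius $r$ has area $2\pi(\cosh r-1)$, which lies between $\pi r^2$ and $\pi e^r$. Taking a maximal $\beta$-separated subset, we see that a closed disc of radius $r$ is covered by at most $4e^{r+\beta/2}/\beta^2\le7e^r/\beta^2$ closed discs of radius $\beta$.

\medskip\noindent\textit{The answers.} We construct pairs $(q_k,v_k)$ and sets $Z_0\supseteq Z_1\supseteq\dots\supseteq Z_N$ with
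\begin{equation}\label{eq:count}
|Z_k|\ge(\beta^3/112)^k\,e^{R/2-(r_1+\dots+r_k)}.
\end{equation}
By \eqref{eq:largeR}, the right-hand side is at least $2$. Once $q_1,\dots,q_k$ are defined, let
\[
F_z^k:=g\,d_z+g\sum_{i=1}^k4^{-i}d_{q_i}\qquad(z\in Z_0).
\]
This function is convex and $(4g/3)$-Lipschitz. Its unique minimizer is $z$, because
\begin{equation}\label{eq:sharp}
F_z^k(x)-F_z^k(z)\ge\tfrac23g\,d(x,z)\qquad\forall\,x\in\M.
\end{equation}

Suppose that the method selects $(p_k,\mu_k)$. For each $z\in Z_{k-1}$, Proposition~\ref{prop:prox} gives a point $x_z$ with
\[
u_z:=(\mu_k/c)\log_{x_z}p_k\in\partial F_z^{k-1}(x_z).
\]
Since $\|u_z\|\le4g/3$, we have $d(x_z,p_k)\le r_k$. Hence some closed disc of radius $\beta$, with center $o$, contains $x_z$ for at least $\nu:=\beta^2e^{-r_k}|Z_{k-1}|/7$ candidates $z$. By the induction hypothesis, $\nu$ is at least the right-hand side of \eqref{eq:count}, so $\nu\ge2$. At most one of these candidates has $d(z,o)<2$, and removing it leaves at least $\nu/2$.

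Divide the unit circle of $T_o\M$ into at most $8/\beta$ arcs of length at most $\beta$. Let $Z_k$ be a largest group of remaining candidates whose vectors $\grad d_z(o)$ lie in one arc. Then $|Z_k|\ge\beta\nu/16$, which gives \eqref{eq:count}. Choose $w_k\in Z_k$ and answer
\[
q_k:=x_{w_k},\qquad v_k:=u_{w_k}.
\]

\medskip\noindent\textit{Admissibility.} Since $\mu_k\log_{q_k}p_k=(1-\sigma)v_k$, the inequality in \eqref{eq:criterion} holds. It remains to show that $v_k\in\partial F_z^j(q_k)$ whenever $k\le j\le N$ and $z\in Z_j$. Write $w=w_k$. On the disc about $o$ chosen at step $k$, both $d_z$ and $d_w$ are at least $1$, so their Hessians have norm at most $\coth1<2$. Parallel transport from $o$ to $q_k$ therefore gives
\[
\|\grad d_z(q_k)-\grad d_w(q_k)\|\le\beta+2\beta+2\beta=5\beta.
\]
Now decompose
\[
F_z^j=F_w^{k-1}+g(d_z-d_w)+g\,4^{-k}d_{q_k}+g\sum_{i=k+1}^j4^{-i}d_{q_i}.
\]
For each unit vector $\xi\in T_{q_k}\M$, the one-sided directional derivative satisfies
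\[
(F_z^j)'(q_k;\xi)\ge\langle v_k,\xi\rangle+g\bigl(-5\beta+4^{-k}-\tfrac13\,4^{-k}\bigr)\ge\langle v_k,\xi\rangle,
\]
because $5\beta\le\frac58\,4^{-k}$. Convexity along the geodesics issuing from $q_k$ gives $v_k\in\partial F_z^j(q_k)$.

\medskip\noindent\textit{The output.} The set $Z_N$ has two points at distance at least $R$. So some $z\in Z_N$ has $d(\widehat x,z)\ge R/2$. Take $f=F_z^N$, for which all the answers are admissible. By \eqref{eq:sharp}, $f(\widehat x)-f^*\ge gR/3$. By \eqref{eq:sharp} and \eqref{eq:gap}, every $v\in\partial f(\widehat x)$ has $\|v\|\ge2g/3$. Substituting the value of $g$ completes the proof.
\end{proof}

\begin{remark}
With $\Lambda=\Lambda_N$, the bounds of Theorem~\ref{thm:anchored} exceed those of Theorem~\ref{thm:lower} by the factors $12$ and $12\sqrt3$. The curvature in Theorem~\ref{thm:lower} depends on $N$, so the theorem concerns bounds that hold uniformly over Hadamard manifolds. In Euclidean space, accelerated inexact proximal methods are faster \cite{MS2013}.
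\end{remark}

\end{document}
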